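\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pref}{p^{\mathrm{ref}}}
\newcommand{\cost}{\langle c\rangle}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{A Square-Root Law for Policy Reversals\\ in Constrained Randomized Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The constrained randomized shortest-paths (RSP) framework of Lebichot, Guex, Kivim\"aki and Saerens covers entropy-regularized Markov decision problems with a goal state. Its temperature moves the optimal policy from a reference random walk to a least-cost policy. This paper measures how far from gradual this interpolation can be by counting \emph{reversals}, that is, swings of the probability of one edge between $0.01$ and $0.99$. We consider graphs with out-degree at most two and a uniform reference policy, and write $H$ for a large bound on the expected path length under every policy. First, over a temperature range of ratio $e^{L}$ with $L\ge5$, the worst-case number of reversals is $\Theta(\min\{H,\sqrt{HL}\})$. Second, on $n$ nodes with $5\log_2H\le n\le H^{1/3}$, the worst case over all temperatures and all non-negative costs is $\sqrt{nH\log H}$, up to a factor $O(\log\log H)$. Third, the number of reversals is at most linear in $n$ without constraints, but can be $2^{\Omega(n)}$ with constraints, even if all costs are one and all random transitions are fair coin flips. Finally, on such unweighted graphs it is NP-hard to decide whether a given edge is preferred at some temperature.
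\end{abstract}

\section{Introduction}

\subsection{General introduction}

A \textbf{randomized shortest-paths} (RSP) model routes an agent to a goal node by minimizing the expected cost plus a temperature $T=1/\theta$ times the relative entropy with respect to a reference random walk \cite{Saerens,Todorov}. Lebichot et al.\ \cite{Lebichot} introduced the \textbf{constrained RSP}, in which the environment imposes the transition probabilities of some nodes. They showed that it is solved by a soft Bellman-Ford recurrence, and that it includes Markov decision processes (MDP) with soft value iteration.

In \cite{Lebichot}, cooling is described as moving the policy gradually from random to optimal behavior, and a maze experiment produces logistic-shaped curves. No bound on the complexity of this transition is given. Our aim is to find the best bound that holds in general.

Informally, we watch one edge while the temperature decreases, and count how often the agent goes from almost always taking it to almost never taking it, or back. The answer is governed by the \emph{square root of the expected path length}. Since constrained nodes can force exponentially long paths, it can be exponential in the size of the graph.

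\subsection{Why follow the policy across temperatures?}

The whole curve of optimal policies matters in several situations:
\begin{itemize}
\item The temperature is often tuned for a secondary purpose, such as limiting the traffic on an edge. This is a search along the curve.
\item An annealing scheme that keeps the policy nearly constant within each stage needs at least one stage per reversal.
\item For discounted MDPs, M\"uller and Cayci \cite{Muller} showed that the curve is the trajectory of the natural policy gradient flow.
\end{itemize}
The same authors determined the rate at which the curve approaches its zero-temperature limit. It is also known that the expected cost is monotone along it (see, e.g., \cite{Pitis}). To our knowledge, the worst-case number of reversals has not been determined before.

\subsection{Relation to other solution paths}

Long solution paths are known elsewhere. Parametric shortest paths can have $n^{\Omega(\log n)}$ breakpoints \cite{Carstensen}, and so can two-objective MDPs \cite{Etessami}. The regularization paths of support vector machines and of the Lasso can have exponentially many pieces \cite{Gartner,Mairal}. Log-barrier central paths can be exponentially complex \cite{Allamigeon}, even for MDPs \cite{SLC}, when the numerical data are extreme. Long paths have also been used to encode hard problems, for parametric flows \cite{Disser} and for Lasso tuning \cite{Sharma}.

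These results do not answer our question, because the second objective of an RSP cannot be chosen freely. It is the relative entropy, which is at most $\log2$ per binary decision and which also smooths every decision. For instance, the lower bound of \cite{Carstensen} has no counterpart for reversals in the standard RSP with uniform binary choices (Corollary~\ref{cor:few}).

Several of our tools are borrowed. The square-root upper bound is related to the cooling schedules of \cite{Stefankovic} and to the approximate paths of \cite{Mairal}. Its cost-independent form adapts Ye's elimination of actions \cite{Ye}. The examples use iterated tent maps, as in \cite{Telgarsky,Yarotsky}, and a recursion on a minimum and a mean, as in \cite{Allamigeon}. Appendix~\ref{app:log} uses a hyperbolic version of the folding of Ben-Tal and Nemirovski \cite{BenTal}.

\subsection{Contributions and organization of the paper}

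For graphs of out-degree at most two with a uniform reference policy, and expected path length at most $H$, the contributions are the following:
\begin{itemize}
\item The worst-case number of reversals over a temperature range of ratio $e^L$, $L\ge5$, is determined up to a constant factor.
\item The worst case over all temperatures on $n$ nodes is determined up to a factor $O(\log\log H)$ when $5\log_2H\le n\le H^{1/3}$, and up to $O(\sqrt{\log H})$ when $5\log_2H\le n\le H$.
\item When $H$ is unrestricted, the standard RSP has $O(n)$ reversals, while the constrained RSP can have $2^{\Omega(n)}$ with unit costs. Choosing the temperature is then NP-hard.
\end{itemize}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:upper} derives the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:unit} treats unweighted graphs, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

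\section{The constrained randomized shortest-paths framework}
\label{sec:model}

\subsection{Some background and notation}

An \textbf{instance} is a directed graph on nodes $1,\dots,n$, without self-loops, with a cost $c_{ij}\ge0$ and a reference transition probability $\pref_{ij}>0$ on each edge. Node $1$ is the source. The goal $n$ has no outgoing edge and is reachable from every node.\footnote{In \cite{Lebichot} the graph is strongly connected before the edges leaving the goal are removed. Adding an edge from $n$ to every other node puts our instances in that form.} The other nodes are either \textbf{unconstrained} ($\mathcal U$) or \textbf{constrained} ($\mathcal C$). A node with a single successor is a \textbf{relay}, and its type does not matter.

A \textbf{policy} $q$ is a set of transition probabilities on the edges that agrees with $\pref$ on $\mathcal C$. It is \textbf{proper} if the goal is reached almost surely from every node. For a proper policy started at $i$, let $\bar n_l$ be the expected number of visits to node $l$, and put
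\[
\cost_i(q)=\sum_{l,j}\bar n_lq_{lj}c_{lj},\qquad
D_i(q\|q')=\sum_{l,j}\bar n_lq_{lj}\log\frac{q_{lj}}{q'_{lj}},\qquad
J_i(q)=D_i(q\|\pref).
\]
Thus $\cost_i$ is the expected cost, and $D_i$ is the relative entropy between two distributions on the paths from $i$ to $n$.

\subsection{The optimal randomized policy}

The \textbf{free energy} of \cite{Lebichot} is defined by $\phi_n=0$ and
\begin{equation}
\phi_i=\begin{cases}
-\frac1\theta\log\sum_j\pref_{ij}\exp[-\theta(c_{ij}+\phi_j)]&\text{if }i\in\mathcal U,\\[2pt]
\sum_j\pref_{ij}(c_{ij}+\phi_j)&\text{if }i\in\mathcal C.
\end{cases}
\label{eq:bellman}
\end{equation}
The \textbf{optimal randomized policy} is given on $\mathcal U$ by
\begin{equation}
p^*_{ij}(\theta)=\pref_{ij}\exp[\theta(\phi_i-c_{ij}-\phi_j)].
\label{eq:policy}
\end{equation}
Every instance can be read as an MDP, with one deterministic action per edge at unconstrained nodes and a single random action at constrained nodes. Equation~\eqref{eq:bellman} is then the fixed-point equation of soft value iteration.

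The identity in the next lemma is standard (see \cite{Mei} for the discounted case). A proof is included in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:identity}
For each $\theta>0$, Equation~\eqref{eq:bellman} has a unique solution, and every proper policy $q$ satisfies
\begin{equation}
\theta\cost_i(q)+J_i(q)=\theta\phi_i(\theta)+D_i\big(q\|p^*(\theta)\big).
\label{eq:identity}
\end{equation}
Moreover, some proper policy $q^\circ$, deterministic on $\mathcal U$, minimizes all the $\cost_i$ among proper policies. Its costs $v_i=\cost_i(q^\circ)$ satisfy $v_i=\min_j(c_{ij}+v_j)$ on $\mathcal U$.
\end{lemma}

We write $\cost_i(\theta)$ and $J_i(\theta)$ for the values at $p^*(\theta)$. By \eqref{eq:identity}, $\theta\phi_i$ is a minimum of affine functions of $\theta$. It is therefore concave and continuous, with supergradient $\cost_i(\theta)$.

\subsection{Reversals and horizon}

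An edge $(1,j)$ makes $N$ \textbf{reversals} if there are $\theta_0<\dots<\theta_N$ at which $p^*_{1j}$ is alternately at most $0.01$ and at least $0.99$, starting with either. Since the policy does not depend on the source, placing the edge at node $1$ is no restriction.

The \textbf{horizon} is the supremum, over all policies and starting nodes, of the expected number of steps to the goal. An instance is \textbf{binary} if every node has at most two successors and $\pref$ is uniform at unconstrained nodes. It is \textbf{unweighted} if, in addition, all costs equal $1$ and $\pref$ is uniform at all nodes.

\section{Bounding the number of reversals by the relative entropy}
\label{sec:upper}

This section shows that every change of policy uses up part of a fixed \textbf{entropy budget}
\[
K=\max_i\,\sup_{\theta>0}J_i(\theta).
\]
Taking $q=q^\circ$ in \eqref{eq:identity} gives $\theta\cost_i(\theta)+J_i(\theta)\le\theta v_i+J_i(q^\circ)$. As $\cost_i(\theta)\ge v_i$, it follows that
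\begin{equation}
K\le\max_iJ_i(q^\circ)<\infty.
\label{eq:budget}
\end{equation}
In a binary instance each step contributes at most $\log2$ to $J_i$. If the horizon is at most $H$, then $K\le H\log2$.

\subsection{The price of a change of policy}

Let $\TV(\theta,\theta')$ be the total variation distance between the distributions of the path from node $1$ under $p^*(\theta)$ and $p^*(\theta')$. Across a reversal it is at least $0.98$.

Fix $\theta<\theta'$, and put $\Delta J=J_1(\theta')-J_1(\theta)$ and $\Delta c=\cost_1(\theta)-\cost_1(\theta')$. Applying \eqref{eq:identity} at each temperature to the policy of the other one gives
\[
\Delta J-\theta\,\Delta c=D_1\big(p^*(\theta')\|p^*(\theta)\big),\qquad
\theta'\Delta c-\Delta J=D_1\big(p^*(\theta)\|p^*(\theta')\big).
\]
By Pinsker's inequality, both right-hand sides are at least $2\,\TV(\theta,\theta')^2$. Adding $\theta/\theta'$ times the second equation to the first eliminates $\Delta c$, and we obtain
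\begin{equation}
\Delta J\,\tanh\Big(\tfrac12\log\frac{\theta'}{\theta}\Big)\ge2\,\TV(\theta,\theta')^2.
\label{eq:price}
\end{equation}
In particular, $J_1$ is non-decreasing, and a reversal over a short temperature interval is expensive.

\subsection{Three upper bounds}

\begin{theorem}\label{thm:upper}
In any instance, let $\theta_0<\dots<\theta_N$, $N\ge1$, satisfy $\TV(\theta_{t-1},\theta_t)\ge\varepsilon>0$ for all $t$, and put $L=\log(\theta_N/\theta_0)$. Then
\[
N\le\frac{K}{2\varepsilon^2}\qquad\text{and}\qquad N\le\frac{\sqrt{KL}}{2\varepsilon}.
\]
If the horizon is at most $H$ and $m$ edges leave the unconstrained nodes, then also
\[
N^2\le\frac{Km}{2\varepsilon^2}\Big(2+\log\frac{(K+1)mH}{\varepsilon^2}\Big).
\]
\end{theorem}

\begin{proof}
Put $\lambda_t=\log(\theta_t/\theta_{t-1})$. The increments of $J_1$ sum to at most $K$. Taking square roots in \eqref{eq:price}, summing over $t$ and using the Cauchy-Schwarz inequality yields
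\begin{equation}
2\varepsilon^2N^2\le K\sum_{t=1}^N\tanh(\lambda_t/2).
\label{eq:cs}
\end{equation}
The sum is at most $N$ and at most $L/2$, which gives the first two bounds. Appendix~\ref{app:windows} shows that it is also at most $m\big(2+\log((K+1)mH/\varepsilon^2)\big)$.
\end{proof}

\begin{corollary}\label{cor:few}
Consider a binary instance with $k$ constrained nodes, each with uniform transition probabilities. Then an edge makes at most $0.37\,n(1+k2^k)$ reversals, whatever the costs. For the standard RSP ($k=0$) the bound is $0.37\,n$.
\end{corollary}

\begin{proof}
Under $q^\circ$, every node has a simple path to the goal that is followed with probability at least $2^{-k}$. The number of visits to constrained nodes thus exceeds $tk$ with probability at most $(1-2^{-k})^t$, and its mean is at most $k2^k$. A run of consecutive unconstrained nodes has no repetition, because $q^\circ$ is deterministic on them and proper. Hence \eqref{eq:budget} gives $K\le n(1+k2^k)\log2$. We conclude by Theorem~\ref{thm:upper} with $\varepsilon=0.98$.
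\end{proof}

\subsection{Tabulating the policy}
\label{sec:tabulate}

Inequality~\eqref{eq:price} also provides a procedure for covering a temperature range of ratio $e^L$. Starting from the whole range, split an interval $[\theta,\theta']$ at $\sqrt{\theta\theta'}$ whenever $\Delta J\log(\theta'/\theta)>4\varepsilon^2$. Within each final interval, all path distributions are at distance at most $\varepsilon$.

At depth $j$, at most $\min\{2^j,\,2^{-j}KL/(4\varepsilon^2)\}$ intervals are split. Summing over $j$ shows that the model is solved at no more than $2+2\sqrt{KL}/\varepsilon$ temperatures.

\section{Instances with many reversals}
\label{sec:lower}

We now show that Theorem~\ref{thm:upper} is essentially optimal. Among binary instances of horizon at most $H$, let $R_L(H)$ be the largest number of reversals with $\theta_N/\theta_0\le e^L$. Let $R(n,H)$ be the largest number over all temperatures when there are at most $n$ nodes.

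\begin{theorem}\label{thm:main}
For all sufficiently large $H$, the following hold with absolute constants.
\begin{enumerate}
\item[(i)] If $L\ge5$, then $R_L(H)=\Theta(\min\{H,\sqrt{HL}\})$.
\item[(ii)] If $5\log_2H\le n\le H$, then $R(n,H)$ is $\Omega(\sqrt{nH})$ and $O(\sqrt{nH\log H})$.
\item[(iii)] If $5\log_2H\le n\le H^{1/3}$, then $R(n,H)=\Omega\big(\sqrt{nH\log H}/\log\log H\big)$.
\end{enumerate}
\end{theorem}

The upper bounds follow from Theorem~\ref{thm:upper} with $K\le H\log2$ and $m\le2n$. The lower bounds in (i) and (ii) are proved in this section, and (iii) in Appendix~\ref{app:log}.

\subsection{Switches and loops}

In this section, edges have zero cost unless stated otherwise, and we measure free energies in bits, $g_i=\theta\phi_i/\log2$. A constrained node averages the values of its successors. An unconstrained node with successors $\alpha,\beta$ has value $-\log_2((2^{-g_\alpha}+2^{-g_\beta})/2)$, which exceeds $\min\{g_\alpha,g_\beta\}$ by an amount in $[0,1]$. It chooses $\beta$ with probability $1/(1+2^{-(g_\alpha-g_\beta)})$.

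A \textbf{module} is a set of nodes, with an entry, that can be left only toward one outside node, its exit. Its \textbf{weight} is the value of the entry minus the value of the exit. The weight does not depend on the rest of the graph, and weights add when modules are placed in series.

A \textbf{switch} is an unconstrained node with an edge to the exit and an edge of cost $c$ to a relay leading to the exit. Its weight is $\sigma(\theta c)$, where
\begin{equation}
\sigma(x)=1-\log_2(1+e^{-x}),\qquad 0\le\sigma(x)\le x,\qquad 0\le1-\sigma(x)\le1/x.
\label{eq:sigma}
\end{equation}
For $M>1$, let the switch lead to a constrained node that moves to a new exit with probability $1/M$ and back to the entry otherwise. Call this three-node module $S(M,c)$. Its weight $w$ satisfies $w=\sigma(\theta c)+(1-1/M)w$, so $w=M\sigma(\theta c)$. Under any policy it is left after at most $3M$ steps on average.

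By \eqref{eq:sigma}, the weight of $S(M,M)$ lies in $[M-1,M]$ for all $\theta\ge1$. We call it the \textbf{constant module} $M$.

\subsection{Folding a free energy difference}

Let $\tau(z)=2|z|-1$ be the tent map. Its iterate $\tau^r$ takes the values $\pm1$ alternately at the $2^r+1$ equally spaced points of $[-1,1]$.

\begin{lemma}\label{lem:fold}
Let $r\ge0$ and $A=9\cdot4^r$. Suppose that a binary instance has nodes $\alpha_0,\beta_0$ such that $x_0=g_{\alpha_0}-g_{\beta_0}$ is alternately at most $-A$ and at least $A$ at points $1\le\theta_0<\dots<\theta_b$. By adding $5r+1$ nodes, and at most $2A$ to the horizon, one obtains a binary instance with $b2^r$ reversals in $[\theta_0,\theta_b]$.
\end{lemma}

\begin{proof}
Put $A_i=A/4^i$. For $i=1,\dots,r$, add a constrained node $\alpha_i$ and an unconstrained node $\gamma_i$, both with successors $\alpha_{i-1},\beta_{i-1}$ and uniform reference probabilities. Let $\beta_i$ be the entry of a constant module $A_i$ with exit $\gamma_i$.

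The mean of two numbers minus their minimum is half their distance. Hence, for $\theta\ge1$, the differences $x_i=g_{\alpha_i}-g_{\beta_i}$ satisfy
\[
\big|x_i-(\tfrac12|x_{i-1}|-A_i)\big|\le1.
\]
Earlier errors are halved at each level, so induction gives $|x_i-A_i\tau^i(x_0/A)|\le2$.

Let the source be a new unconstrained node with successors $\alpha_r,\beta_r$. Since $A_r=9$, we have $x_r\ge7$ when $\tau^r(x_0/A)=1$, and $x_r\le-7$ when $\tau^r(x_0/A)=-1$. The edge to $\beta_r$ then has probability at least $128/129$ or at most $1/129$, respectively. By continuity, $x_0/A$ crosses all of $[-1,1]$ on each $[\theta_{t-1},\theta_t]$, which produces $2^r$ reversals there.

The expected time spent in the new nodes is at most $3\sum_{i\ge1}A_i+r+1\le2A$.
\end{proof}

Each fold thus doubles the number of reversals and divides the amplitude by four. This is the origin of the square root.

\subsection{Reusing the folds on several temperature scales}

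Fix $b\ge1$ and $r\ge0$, and build two chains of modules ending at the goal. The first, with entry $\alpha_0$, contains $S(4A,100^{-j})$ for the odd $j\in\{1,\dots,b\}$. The second, with entry $\beta_0$, contains these modules for the even $j$, together with a constant module $2A$. For $\theta\ge1$,
\[
x_0=4A\sum_{j=1}^b(-1)^{j+1}\sigma(\theta\,100^{-j})-2A+\delta,\qquad\text{with }0\le\delta\le1.
\]
Take $\theta_t=10\cdot100^t$ for $t=0,\dots,b$. By \eqref{eq:sigma}, the sum differs from $\sum_{j\le t}(-1)^{j+1}$ by at most $0.2/0.99<0.21$. Hence $x_0\le-1.16A+1\le-A$ for even $t$, and $x_0\ge A$ for odd $t$.

Lemma~\ref{lem:fold} now provides an instance with
\begin{equation}
3b+5r+5\ \text{nodes},\qquad\text{horizon at most }20Ab=180\,b\,4^r,\qquad b2^r\ \text{reversals},
\label{eq:family}
\end{equation}
all within a temperature ratio $100^b\le e^{5b}$. For example, $108$ nodes are enough for more than a million reversals.

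Given $b\le H/180$, the choice $r=\lfloor\log_4(H/(180b))\rfloor$ yields $\Omega(\sqrt{bH})$ reversals with horizon at most $H$. Taking $b=\lfloor\min\{L/5,H/180\}\rfloor$ proves (i). Taking $b=\lfloor\min\{n/6,H/180\}\rfloor$ proves (ii), because $5r+5\le\frac52\log_2H\le n/2$.

The same family shows that two earlier bounds have the right order. First, for fixed $\varepsilon<0.98$ and $5\le L\le H$, any partition with the guarantee of Section~\ref{sec:tabulate} needs $\Omega(\sqrt{HL})$ intervals in the worst case. Second, take $r=0$ and replace each $S(M,c)$ by $M$ switches in series. This gives a standard RSP with $O(b)$ nodes and $b$ reversals, matching Corollary~\ref{cor:few} for $k=0$.

\section{Unweighted graphs and the choice of the temperature}
\label{sec:unit}

The instances \eqref{eq:family} use very small probabilities and very unequal costs. Neither is needed for exponential behavior.

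\begin{theorem}\label{thm:unit}
For every $r\ge1$, there is an unweighted instance with $O(r)$ nodes in which an edge makes $2^r$ reversals for $\theta\in[1,6]$.
\end{theorem}

By Corollary~\ref{cor:few}, an unweighted instance of this size needs $\Omega(r)$ constrained nodes to do so. The proof occupies the next two subsections, where weights are differences of $\phi$.

\subsection{Computing with pairs of nodes}

Consider a node with one edge to the exit and one edge to a relay leading to the exit. This module has weight $3/2$ if the node is constrained. If it is unconstrained, the weight is $1+z/2$, where
\[
z=z(\theta)=-\frac2\theta\log\frac{1+e^{-\theta}}2=1-\frac2\theta\log\cosh\frac\theta2 .
\]
We have $0<z<1$, $z(1)>3/4$, $z(6)<1/4$ and $z(\theta)\ge1-\theta/4$. A single relay is a third module, of weight $1$.

To \textbf{double} a module, let it lead to a new constrained node whose successors are its entry and a new exit. The weight $w$ becomes $2w+2$. Double each of the three modules $h+1$ times, attach them to the goal, and put $M=2^h$.

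Call an ordered pair of nodes $(\alpha,\beta)$ a \textbf{signal}, of value $(\phi_\alpha-\phi_\beta)/M$. The three entries provide signals of values $z$, $1$ and $0$.

Let $[\alpha,\beta]$ denote a new constrained node joined to $\alpha$ and $\beta$ through two new relays. Let $\{\alpha,\beta\}$ denote the same with an unconstrained node. From signals $(\alpha,\beta)$ and $(\alpha',\beta')$, of values $x$ and $x'$, we form three \textbf{gates}:
\begin{itemize}
\item the negation $(\beta,\alpha)$, of value $-x$;
\item the mean $([\alpha,\alpha'],[\beta,\beta'])$, of value $(x+x')/2$;
\item the half-minimum $\big(\{[\alpha,\beta'],[\alpha',\beta]\},\ [[\beta,\beta'],[\beta,\beta']]\big)$.
\end{itemize}
In the last gate, the term $4+(\phi_\beta+\phi_{\beta'})/2$ is common to both nodes and cancels. The value is therefore $x''=-\frac1{\theta M}\log\frac12(e^{-\theta Mx/2}+e^{-\theta Mx'/2})$, and
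\begin{equation}
\tfrac12\min\{x,x'\}\le x''\le\tfrac12\min\{x,x'\}+\frac1{\theta M},\qquad x''\le\frac{x+x'}4.
\label{eq:gate}
\end{equation}

All signal values thus stay in $[-1,1]$. The \textbf{ideal value} of a circuit is obtained by using exactly $\frac12\min\{x,x'\}$ in each half-minimum. Every gate is $1$-Lipschitz in the maximum norm, so a circuit of $s$ gates differs from its ideal value by at most $s/(\theta M)$.

Finally, if the output $(\alpha,\beta)$ has value $x$, let the source be $\{\alpha,\beta\}$ and \textbf{mark} its edge toward $\beta$. The marked edge has probability $1/(1+e^{-\theta Mx})$. This exceeds $0.99$ if $\theta Mx\ge5$, and is below $0.01$ if $\theta Mx\le-5$.

\subsection{Exponentially many reversals}

Put $t_0=4z-2$ and $t_i=\tau(t_{i-1})$. Taking the mean with $0$ halves a signal, so one chain of $O(r)$ gates supplies the constants $2^{-j}$ for $j\le3r+2$.

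The mean of $z$ and $-1/2$ is $t_0/8$. Given a signal of ideal value $\kappa t_{i-1}$ with $\kappa>0$, the negated half-minimum of this signal and its negation has ideal value $\kappa|t_{i-1}|/2$. Its mean with $-\kappa/4$ is $\kappa t_i/8$. Hence $s=O(r)$ gates produce the ideal value $t_r/8^{r+1}$.

Let $M$ be the least power of two with $M\ge8^{r+1}(s+5)$. The graph then has $O(r)$ nodes. If $\theta\ge1$ and $t_r=\pm1$, the output satisfies $\pm\theta Mx\ge\theta(s+5)-s\ge5$. As $\theta$ runs from $1$ to $6$, $t_0$ crosses all of $[-1,1]$, which gives $2^r$ reversals. This proves Theorem~\ref{thm:unit}.

\subsection{Choosing the temperature is NP-hard}

The signs of $t_0,\dots,t_{r-1}$ run through all $2^r$ patterns as the temperature varies, and further gates can test a Boolean formula on them. This leads to the following result, proved in Appendix~\ref{app:np}.

\begin{theorem}\label{thm:np}
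Given an unweighted instance and an edge $(1,j)$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(a)] $p^*_{1j}(\theta)\ge0.99$ for some $\theta\in[1,6]$;
\item[(b)] $p^*_{1j}(\theta)<1/2$ for all $\theta>0$, and $p^*_{1j}(\theta)\le0.01$ for all $\theta\ge1/4$.
\end{enumerate}
\end{theorem}

Without constrained nodes we have $K\le n\log2$. The procedure of Section~\ref{sec:tabulate} then separates the two cases by solving the model at $O(\sqrt n)$ temperatures.

\section{Conclusion}
\label{sec:conclusion}

This paper quantified the interpolation between random and optimal behavior in the constrained RSP. For binary instances, the worst-case number of reversals over a fixed temperature range of ratio at least $e^5$ grows as the square root of the horizon. In terms of the number of nodes, it is linear without constraints and can be exponential with them. The gradual behavior observed in \cite{Lebichot} therefore cannot be turned into a polynomial guarantee, even on unweighted graphs.

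A factor $O(\log\log H)$ remains between our bounds on $R(n,H)$ in the range of Theorem~\ref{thm:main}(iii). The lower bounds were proved for the undiscounted model of \cite{Lebichot}, and we have not treated them under a uniform discount factor.

\appendix
\numberwithin{equation}{section}
\section*{Appendix: Remaining proofs}

\section{Proof of Lemma~\ref{lem:identity}}
\label{app:basic}

\paragraph{Existence.} The right-hand side of \eqref{eq:bellman} defines a continuous monotone map $F$ with $F(0)\ge0$. By Jensen's inequality, $F(w)\le w$ for the non-negative vector $w_i=\cost_i(\pref)$. The iterates of $F$ from $0$ thus increase, stay below $w$, and converge to a solution.

\paragraph{The identity and uniqueness.} Take any solution $\phi$. Its policy $p^*$ is positive on every edge, hence proper. For every node $l\ne n$,
\[
\sum_jq_{lj}\Big[\theta(c_{lj}+\phi_j-\phi_l)+\log\frac{q_{lj}}{\pref_{lj}}\Big]=\sum_jq_{lj}\log\frac{q_{lj}}{p^*_{lj}}.
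\]
On $\mathcal U$ this follows from \eqref{eq:policy}, and on $\mathcal C$ both sides vanish. Multiply by $\bar n_l$ and sum over $l$. The terms $\phi_j-\phi_l$ telescope to $-\phi_i$, which gives \eqref{eq:identity}. Consequently $\theta\phi_i$ is the minimum of $\theta\cost_i(q)+J_i(q)$ over proper policies, and the solution is unique.

\paragraph{The policy $q^\circ$.} We use the following result of \cite{Bertsekas}. In a finite stochastic shortest-path problem with positive costs and at least one proper policy, some deterministic proper policy is optimal from every node, and its costs satisfy Bellman's equation. Apply this to the costs $c_{ij}+\delta$ with $\delta>0$. There are finitely many deterministic policies, so the same one, $q^\circ$, serves along a sequence $\delta\to0$. The cost of a fixed proper policy is continuous in $\delta$, so both claimed properties pass to the limit. \qed

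\section{The bound that is independent of the temperature range}
\label{app:windows}

We bound the sum in \eqref{eq:cs} by showing that each edge can cause changes of policy only within a short window of temperatures.

\paragraph{Reduced costs.} Put $\bar c_{ij}=c_{ij}+v_j-v_i$ and $\xi_i(\theta)=\theta(\phi_i-v_i)$. The reduced costs $\bar c_{ij}$ are non-negative at unconstrained nodes and have mean zero at constrained nodes.

We claim that $0\le\xi_i\le K$. The lower bound holds because $\xi_i=\theta(\cost_i(\theta)-v_i)+J_i(\theta)$. For the upper bound, \eqref{eq:identity} gives, for every $\theta'$,
\[
\theta\phi_i(\theta)\le\theta\cost_i(\theta')+K,\qquad \cost_i(\theta')\le\phi_i(\theta')\le v_i+J_i(q^\circ)/\theta',
\]
and we let $\theta'\to\infty$. Equation~\eqref{eq:policy} now implies $p^*_{ij}(\theta)\le\exp[K-\theta\bar c_{ij}]$ on $\mathcal U$.

\paragraph{Windows.} For $\theta<\theta'$, Pinsker's inequality and \eqref{eq:identity} give
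\begin{align*}
2\,\TV(\theta,\theta')^2&\le\theta\big(\cost_1(\theta')-v_1\big)+J_1(\theta')-\xi_1(\theta)\\
&\le\xi_1(\theta')-\xi_1(\theta)=\int_\theta^{\theta'}\big(\cost_1(x)-v_1\big)\,dx.
\end{align*}
The last step integrates the supergradient of a concave function. By telescoping, the integrand equals $\sum_{i\in\mathcal U}\sum_j\bar n_ip^*_{ij}\bar c_{ij}$, and $\bar n_i\le H$. After a change of variable for each edge,
\begin{equation}
2\,\TV(\theta,\theta')^2\le H\sum_{i\in\mathcal U}\sum_j\int_{\theta\bar c_{ij}}^{\theta'\bar c_{ij}}\min\{1,e^{K-x}\}\,dx.
\label{eq:quiet}
\end{equation}

Let $\eta=\varepsilon^2/(mH)$. Since $N\ge1$ forces $m\ge2$, we have $\eta\le1/2$. To each edge leaving $\mathcal U$ with $\bar c_{ij}>0$, attach the window
\[
\big[\,\eta/\bar c_{ij},\ (K+\log(1/\eta))/\bar c_{ij}\,\big].
\]
If $[\theta,\theta']$ misses all the windows, each integral in \eqref{eq:quiet} is at most $\eta$, so $\TV(\theta,\theta')<\varepsilon$. Hence every interval $[\theta_{t-1},\theta_t]$ meets a window.

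\paragraph{Counting.} On the logarithmic scale, a window has length at most $2\log((K+1)/\eta)$. The intervals contained in it contribute at most half of this to $\sum_t\tanh(\lambda_t/2)$. At most two other intervals meet it, and each contributes at most $1$. Summing over at most $m$ windows gives the bound $m(2+\log((K+1)/\eta))$, as required. \qed

\section{Proof of Theorem~\ref{thm:main}(iii)}
\label{app:log}

In \eqref{eq:family}, each crossing of $[-A,A]$ uses three nodes. Here we obtain $\ell=2^d$ crossings from $O(d^2)$ nodes, still adding only $O(A)$ to the horizon per crossing. Throughout, $d\ge2$, $Y=4^\ell$, $A=9\cdot4^r$ and $\theta\ge1$. Values are measured in bits.

\subsection{Circuits for roots}

A \textbf{monotone circuit} starts from an input $y>0$ and from constants in $(0,Y]$. Its operations are $\min\{x,x'\}$ and $\mu x+\mu'x'$, with $\mu,\mu'>0$ and $\mu+\mu'\le1$. Its output is positive, continuous and non-decreasing in $y$.

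Let $\rho>1$, and let $B\ge2$ be a power of two with $\rho^B\le Y$. For $j=0,\dots,B$, put
\[
f_j(y)=\tfrac12(\rho^{-j}y+\rho^j)=\sqrt y\,\cosh\big((j-j^*)\log\rho\big),\qquad j^*=\frac{\log y}{2\log\rho}.
\]
Start from the pair $(f_0,f_B)$. For $\Delta=B/2,B/4,\dots,1$, replace the current pair $(x,x')$ by
\[
\Big(\min\{x,x'\},\ \frac{x+x'}{\rho^\Delta+\rho^{-\Delta}}\Big).
\]
Suppose the pair holds the $f_j$ at the two ends of an interval of length $2\Delta$ that contains the point of $[0,B]$ nearest to $j^*$. The minimum selects the nearer end. The second entry is the value at the midpoint, because $f_{j-\Delta}+f_{j+\Delta}=(\rho^\Delta+\rho^{-\Delta})f_j$. The same property therefore holds for a half of the interval.

By induction, $O(\log B)$ operations compute both
\[
E_{\rho,B}=\min_{j\text{ even}}f_j\qquad\text{and}\qquad Q_{\rho,B}=\min_jf_j.
\]
These are the first entry of the final pair and the minimum of its two entries.

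Take first $\rho=1+1/\ell$ and $B=\ell^2$, so that $2^\ell\le\rho^B\le Y$. For $y\in[1,Y]$ we have $j^*\in[0,B]$. Since $\log\cosh x\le x^2/2$,
\[
0\le\log Q_{\rho,B}(y)-\tfrac12\log y\le\frac1{8\ell^2}.
\]
In particular, $Q_{\rho,B}$ maps $[1,Y]$ into itself. Its $d$-th iterate $\Psi$ satisfies
\begin{equation}
0\le\log\Psi(y)-\frac{\log y}{\ell}\le\frac1{4\ell^2}\qquad\text{for }y\in[1,Y].
\label{eq:root}
\end{equation}

Now define two monotone circuits of size $O(d^2)$,
\[
\Phi^+(y)=\Psi\big(E_{2,\ell}(\min\{y,Y\})\big),\qquad
\Phi^-(y)=\Psi\big(Q_{2,\ell}(\min\{y,Y\})\big).
\]
Both are bounded by $\Psi(2^\ell)\le2.1$. They agree for $y\le1$ and for $y\ge Y$, since $0$ and $\ell$ are even.

For $j=0,\dots,\ell$ we have $Q_{2,\ell}(4^j)=2^j$. The value $E_{2,\ell}(4^j)$ is $2^j$ for even $j$ and $\frac54\,2^j$ for odd $j$. Hence $\Phi^\pm(4^j)\in[1,2.1]$, and the two values agree for even $j$. For odd $j$, \eqref{eq:root} and $\ell\ge4$ give
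\begin{equation}
\log\Phi^+(4^j)-\log\Phi^-(4^j)\ge\frac{\log(5/4)}\ell-\frac1{4\ell^2}\ge\frac{0.16}\ell.
\label{eq:gap}
\end{equation}

\subsection{Turning a circuit into a module}

Let $\Phi$ be either circuit, and put $\Lambda=125\,\ell A$. The entry $e$ of the module is a constrained node. It moves to the exit with probability $1/(Y+1)$, and to the output node of the circuit otherwise. A constant module $\Lambda$, with entry $\pi$, also leads to the exit. The circuit is realized as follows, with values taken relative to $e$:
\begin{itemize}
\item The input is a relay with an edge of cost $c$ to $e$. We write its value $\theta c/\log2$ as $u\Lambda/Y$, so that $u$ is proportional to $\theta$.
\item A constant $a$ is a constrained node moving to $\pi$ with probability $a/Y$, and to $e$ otherwise.
\item A minimum is an unconstrained node.
\item A combination $\mu x+\mu'x'$ moves to its arguments with probabilities $\mu,\mu'$, and to $e$ otherwise. Two constrained nodes of out-degree at most two suffice.
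\end{itemize}
Let $s=O(d^2)$ bound the number of these nodes. Under any policy, $e$ is visited at most $Y+1$ times on average, and the constant module is entered at most once. The expected time in the module is thus $O(Ys+\Lambda)$.

Let $V$ be the weight of the module, and $W$ the value of the output node relative to $e$. The equation at $e$ reads $V=\frac{Y}{Y+1}(W+V)$, that is, $V=YW$.

For real $V$, let $\overline W(V)$ be the output obtained when the minima are exact and $\pi$ has relative value exactly $\Lambda-V$. Each node is $1$-Lipschitz in its successors and adds an error of at most $1$, and the error at $\pi$ is at most $1$. So the true values satisfy $|W-\overline W(V)|\le s+1$. The function $\overline W$ is continuous and non-increasing. Therefore $V-Y\overline W(V)$ increases with slope at least $1$ and has a unique zero $\overline V$, and
\begin{equation}
|V-\overline V|\le Y(s+1).
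\label{eq:moduleerror}
\end{equation}

For $V<\Lambda$, homogeneity gives $Y\overline W(V)=(\Lambda-V)\,\Phi\big(u\Lambda/(\Lambda-V)\big)$. It follows that
\begin{equation}
\overline V=\Lambda\,\frac{\omega}{1+\omega},\qquad\text{where}\quad\omega=\Phi\big(u(1+\omega)\big).
\label{eq:odds}
\end{equation}
The last equation has a solution in $(0,2.1]$ by continuity. It has no other positive solution, because $\overline V$ is unique.

\subsection{Comparing the two modules}

Use superscripts $\pm$ for the modules built from $\Phi^\pm$ with the same cost $c$. If $u\le1/4$ or $u\ge Y$, then $u(1+\omega^-)$ lies outside $(1,Y)$. The two circuits agree there, so $\omega^-$ solves both equations and $\overline V^+=\overline V^-$.

Next consider the \textbf{test points}
\[
u_j=\frac{4^j}{1+\Phi^-(4^j)},\qquad j=0,\dots,\ell.
\]
They are increasing and lie in $(1/4,Y)$. At $u_j$ we have $\omega^-=\Phi^-(4^j)$. For even $j$, this again solves both equations, and $\overline V^+=\overline V^-$.

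For odd $j$, put $a=\Phi^+(4^j)\ge\omega^-$. Monotonicity gives $\Phi^+(u_j(1+a))\ge a$. As $\Phi^+$ is continuous and bounded, it follows that $\omega^+\ge a$. On $[1,2.1]$, the derivative of $\omega/(1+\omega)$ with respect to $\log\omega$ is at least $0.2$. By \eqref{eq:gap} and \eqref{eq:odds},
\[
\overline V^+-\overline V^-\ge0.032\,\Lambda/\ell=4A.
\]

\subsection{Assembling the instance}

Take $b$ such pairs of modules, and choose the cost in pair $i$ so that $u=\theta Y/(4Y)^i$. The test points of pair $i$ correspond to values of $\theta$ in $((4Y)^{i-1},(4Y)^i)$. At those values, every other pair has $u\le1/4$ or $u\ge Y$.

Put the $+$ modules in series from $\alpha_0$ to the goal. Put the $-$ modules and a constant module $2A$ in series from $\beta_0$ to the goal. Suppose that
\begin{equation}
2bY(s+1)+1\le A.
\label{eq:room}
\end{equation}
Then, by \eqref{eq:moduleerror}, $g_{\alpha_0}-g_{\beta_0}$ is at most $-A$ at all even test points and at least $A$ at all odd ones. This gives $b\ell$ crossings, and Lemma~\ref{lem:fold} gives $b\ell2^r$ reversals. For absolute constants $C_1\ge20$ and $C_2\ge1$, the instance has horizon at most $C_1b\ell A$ and at most $C_2bd^2+5r+5$ nodes.

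It remains to choose the parameters. Let $\ell$ be the largest power of two with $\ell\le\frac18\log_2H$, so that $Y\le H^{1/4}$. Let $b=\lfloor n/(2C_2d^2)\rfloor$, which lies in $[1,H^{1/3}]$ for large $H$. Let $r$ be the largest integer with $C_1b\ell A\le H$.

As before, $5r+5\le n/2$, so there are at most $n$ nodes. Moreover $A=\Omega(H^{2/3}/\log H)$, whereas $bY(s+1)=O(H^{7/12}d^2)$. Hence \eqref{eq:room} holds for large $H$. The number of reversals is
\[
b\ell2^r=\Omega\big(\sqrt{b\ell H}\big)=\Omega\Big(\frac{\sqrt{nH\log H}}{\log\log H}\Big),
\]
which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:np}}
\label{app:np}

\paragraph{Encoding a formula.} Take a 3-SAT formula on variables $0,\dots,r-1$. Represent the two literals of variable $i$ by $t_i$ and $-t_i$. Let $F$ be the minimum, over the clauses, of the largest literal in the clause. If $F>0$, the signs of the $t_i$ give a satisfying assignment. An unsatisfiable formula therefore has $F\le0$ at every temperature.

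Conversely, let $\epsilon_i\in\{-1,1\}$ be a satisfying assignment. Set $t_r=0$ and, going backward, $t_i=\epsilon_i(1+t_{i+1})/2$. Then $\tau(t_i)=t_{i+1}$ and, by induction,
\[
\min\{|t_i|,\,1-|t_i|\}\ge\tfrac12(1-|t_{i+1}|)\ge2^{-(r-i)}.
\]
The resulting $t_0\in(-1,1)$ is attained at some $\theta\in[1,6]$. At this point $F\ge2^{-r}$ and $z\le3/4$.

\paragraph{The circuit.} Maxima are obtained from half-minima by negation, and two signals can be brought to a common scale by halving. We can thus build in polynomial time a circuit of ideal value $2^{-p}(F-2^{-r-1})$, for a polynomially bounded integer $p\ge0$.

Halve it six more times and call the result $x$. Its actual value satisfies $|x|\le1/64$ at every temperature. Put $\delta=2^{-p-r-7}$. The ideal value of $x$ is at least $\delta$ at the point found above if the formula is satisfiable, and at most $-\delta$ everywhere otherwise.

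To control high temperatures, form the signal $x'=(7/8-z)/2$. It uses only means and negations, so it is exact. The output is the half-minimum of $x$ and $x'$. With $s$ gates in total, let $M$ be the least power of two with $M\ge8(s+5)/\delta$. The graph has $O(s+\log M)$ nodes, which is polynomial in the size of the formula.

\paragraph{The two cases.} For $\theta\ge1/4$ we have $\theta M\delta/2-s\ge5$. If the formula is satisfiable, then $x'\ge1/16\ge\delta$ at the chosen point. The ideal output there is at least $\delta/2$, and the marked edge has probability at least $0.99$.

If the formula is unsatisfiable, the ideal output is always at most $-\delta/2$. The probability is then at most $0.01$ for all $\theta\ge1/4$. For $\theta<1/4$ we have $z\ge15/16$, so $x'\le-1/32$. The last inequality of \eqref{eq:gate} bounds the actual output by $(1/64-1/32)/4<0$, and the probability is below $1/2$. \qed

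\end{document}
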